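# Non-unique causal bridges can force exponentially large spacetime games, or rule them out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourny identified alternating spacetime games with the acyclic causal contextuality scenarios that have unique causal bridges and causally secured covers. We determine how far this extends at the level of empirical models. We equip games with their pure strategy presheaf, and say that a game subsumes a scenario if an affine map sends its empirical models onto those of the scenario, and its non-contextual models onto the non-contextual ones. If strategies glue over every two contexts, a scenario with $n$ measurements is subsumed by a game in which nature has $O(n)$ information sets. Gluing over the whole cover gives no such guarantee, even when only one measurement has several bridges. One such scenario, with nine binary measurements, is subsumed by no game. Others, with $n$ binary measurements and polynomial size, are subsumed but require $2^{n-O(\log n)}$ information sets, which is optimal up to a polynomial factor. Deciding whether some game subsumes a given scenario is PSPACE-complete.

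## 1 Introduction

A contextuality experiment can be adaptive: a measurement may become available only after certain outcomes have occurred. Abramsky, Barbosa and Searle [1] describe such experiments with causal contextuality scenarios, which extend the flat scenarios of Abramsky and Brandenburger [2]. Fourny [3] describes them with spacetime games between an observer, Bob, and nature, Alfred.

The main theorem of [3] makes the two descriptions equivalent under three assumptions: the enabling relation has no cycles, each measurement has a single enabling condition (its causal bridge), and the cover is causally secured. The benefit is that nature can be described by pure and mixed strategies in the sense of Kuhn [4]. The same paper conjectures that these strategies match those of [1] and plans an extension to multiple bridges. It also associates the scope of the equivalence with the "good covers" of [1], over which strategies glue uniquely.

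In this paper, we ask what such an extension can preserve. We require only that the statistics of a scenario be an affine image of the statistics of a game, with classical behavior corresponding to classical behavior. For finite scenarios, we find the following.

- The three assumptions can be replaced by gluing over *pairs* of contexts. A linear number of information sets for Alfred then suffices.
- A good cover does not ensure that a game exists.
- When a game exists, Alfred may need exponentially many information sets, even if the cover is good.
- Whether a game exists is a PSPACE-complete question, even if the cover is good.

The lower bounds hold whatever the graph of the game and however many actions it has. The two counterexamples use a single GHZ state and tolerate a constant error.

## 2 Background

### 2.1 Causal contextuality scenarios

All scenarios and games in this paper are finite.

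**Definition 1 (Scenario [1]).** A scenario $\Gamma=(X,O,\vdash,\mathcal C)$ consists of

- a set $X$ of measurements, with non-empty outcome sets $O_x$;
- a relation $t\vdash x$ between partial assignments of outcomes and measurements;
- a cover $\mathcal C$, that is, an antichain of subsets of $X$, called contexts, with union $X$.

If $t\vdash x$, we call $t$ a *bridge* of $x$. Bridges are *unique* if no measurement has two. A *root* is a measurement whose only bridge is empty. A scenario is *flat* if all measurements are roots. It is *almost flat* if all measurements are binary, all but one are roots, and the bridges of the remaining one involve only roots.

### 2.2 Strategies and empirical models

Let $\Omega=\prod_xO_x$. For $\lambda\in\Omega$ and $U\subseteq X$, define $[\lambda]_U$ as follows. Start from the empty assignment, and repeatedly add an event $(x,\lambda(x))$ such that $x\in U$ and some bridge of $x$ is already present, until nothing more can be added. Two facts are immediate.

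- **(S1)** If $\lambda'$ extends $[\lambda]_U$, then $[\lambda']_U=[\lambda]_U$. If $V\subseteq U$, then $[\lambda]_V\subseteq[\lambda]_U$.
- **(S2)** Whether $x$ occurs in $[\lambda]_U$ does not depend on $\lambda(x)$.

The *strategies* on $U$ are the elements of $S(U)=\{[\lambda]_U:\lambda\in\Omega\}$. By (S1), the restriction $[\lambda]_U\mapsto[\lambda]_V$ is well defined.

**Remark 1.** In [1], a strategy is a downward closed, deterministic and total set of histories. By totality, it contains a maximal history $h$. By downward closure and determinism, induction on length shows that it consists exactly of the histories contained in $h$. The maximal histories over $U$ are the $[\lambda]_U$, so $S$ is the presheaf of [1].

**Definition 2 (Gluing).** The cover is *good* [1, Question 7.4] if every family of strategies $h_C\in S(C)$, $C\in\mathcal C$, whose restrictions to pairwise intersections agree comes from exactly one element of $S(X)$. The scenario has *pairwise gluing* if any two strategies on contexts $C$ and $D$ with the same restriction to $C\cap D$ come from a common element of $S(X)$.

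A family of real functions $e_C$ on the sets $S(C)$ is *compatible* if $e_C$ and $e_D$ always have the same marginal on $S(C\cap D)$. An *empirical model* is a compatible family of probability distributions. These models form a polytope $\mathrm{Emp}(\Gamma)$. The distance between two models is their largest total variation distance in any context.

Each $\lambda\in\Omega$ gives a model $d_\lambda$, concentrated on $[\lambda]_C$ in context $C$. The convex hull of the $d_\lambda$ is the set $\mathrm{NC}(\Gamma)$ of *non-contextual* models.

### 2.3 Spacetime games

A spacetime game [3] is a directed acyclic graph. Its nodes belong to players and are grouped into information sets, and its edges are labeled with actions. An information set is active if, for one of its nodes, the actions on all incoming edges have been played. A complete history assigns actions to exactly the active information sets.

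The *natural cover* consists of the maximal sets of Alfred's information sets that are active in a common complete history. The *pure strategy presheaf* assigns to a set $U$ of Alfred's information sets all choices of one action for each member of $U$ [3, Section 4.2].

The empirical models of a game $\mathcal G$ are therefore those of a flat scenario $\mathcal G^\flat$. Its measurements are Alfred's information sets, its outcomes are his actions, and its cover is the natural cover. We write $\mathrm{Emp}(\mathcal G)$ and $\mathrm{NC}(\mathcal G)$ for its two polytopes. The second consists of the models explained by a mixed strategy of Alfred. Every flat scenario is $\mathcal G^\flat$ for an alternating game, in which Bob chooses a context at a single node and Alfred answers.

### 2.4 Subsumption

**Definition 3 (Cost).** Let $\Phi:\mathrm{Emp}(\mathcal G)\to\mathrm{Emp}(\Gamma)$ be affine, with $\Phi(\mathrm{NC}(\mathcal G))\subseteq\mathrm{NC}(\Gamma)$. We say that $\mathcal G$ *yields* every model in the image of such a map. It *subsumes* $\Gamma$ if some such map satisfies
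$$\Phi(\mathrm{Emp}(\mathcal G))=\mathrm{Emp}(\Gamma),\qquad \Phi(\mathrm{NC}(\mathcal G))=\mathrm{NC}(\Gamma).$$
The *cost* of $\Gamma$ is the least number of Alfred's information sets in a game that subsumes it, or $\infty$ if there is no such game.

**Remark 2.** In the setting of [3], a game subsumes its associated scenario. That scenario has the same measurements, outcomes and cover as $\mathcal G^\flat$, and $\Phi$ is induced by $\lambda|_C\mapsto[\lambda]_C$. Contexts and their intersections contain the domains of the bridges of their members. Filling in unreached measurements with fixed default outcomes thus commutes with restriction to intersections, and gives a right inverse of $\Phi$.

## 3 Results

This section proves the following theorem.

**Theorem 1.**

1. A scenario with $n$ measurements and pairwise gluing has cost at most $14n+4$. This includes all scenarios with unique bridges.
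2. There is an almost flat scenario with nine measurements, a good cover, and infinite cost.
3. If a scenario with $n$ binary measurements has finite cost, this cost is $O(n2^n)$. For all large $n$, there is an almost flat scenario with $n$ measurements, a good cover, $O(n^2)$ contexts and $O(n^4)$ bridges, whose cost is finite and at least $2^{n-O(\log n)}$.
4. Given explicit lists of measurements, outcomes, bridges and contexts, deciding whether the cost is finite is PSPACE-complete. It remains PSPACE-hard for almost flat scenarios with good covers.

We first express the cost through signed global sections. We then encode subcubes of a Boolean cube in scenarios, and reversible circuits in subcubes.

### 3.1 Signed global sections

For a real function $\mu$ on assignments and a partial assignment $h$, we write $\mu(h)$ for the sum of $\mu$ over the extensions of $h$. We use the same notation for sums over subsets. The point mass at $\lambda$ is $\delta_\lambda$.

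**Definition 4 (Negativity).** A *signed global section* of a compatible family $e$ is a function $\mu:\Omega\to\mathbb R$ with $e=\sum_\lambda\mu(\lambda)d_\lambda$. Equivalently, $\mu(h)=e_C(h)$ for all $C$ and all $h\in S(C)$. Let $\nu(e)$ be the least $\ell_1$ norm of such a function, or $\infty$ if there is none. Let $\nu(\Gamma)$ be the supremum of $\nu$ over $\mathrm{Emp}(\Gamma)$.

For Bell scenarios, this is the quantity $\tilde\nu$ of Degorre, Kaplan, Laplante and Roland [5].

**Lemma 2.** Unique bridges imply pairwise gluing.

*Proof.* Let $h\in S(C)$ and $h'\in S(D)$ have the same restriction $k$ to $C\cap D$. If $x$ occurs in both, its only bridge is contained in both. By induction on the order in which $h$ is generated, this bridge is contained in $k$, so $x$ occurs in $k$. Thus $h(x)=h'(x)$. Any $\lambda$ extending $h\cup h'$ gives the required global strategy, by (S1). ∎

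The next lemma extends the existence of signed global sections in flat scenarios [2].

**Lemma 3.** If $\Gamma$ has $n$ measurements and pairwise gluing, every compatible family of real functions has a signed global section, and $\nu(\Gamma)\le6^n$.

*Proof.* Fix a default outcome for each measurement. Let $N(\lambda)$ be the set of non-default positions of $\lambda$, and let $R_U\lambda$ be $[\lambda]_U$ completed with defaults. By (S1), $R_VR_U=R_V$ for $V\subseteq U$. We claim that, for contexts $C$ and $D$,
$$N(R_{C\cap D}\lambda)=N(R_C\lambda)\cap N(R_D\lambda).\tag{1}$$

The left side is contained in the right side by (S1). Suppose $x$ lies only in the right side, and let $\lambda'$ be $\lambda$ with $x$ reset to its default. By (S1), $[\lambda]_C$ and $[\lambda']_D$ have the same restriction to $C\cap D$. By (S2), both contain $x$, with different outcomes. This contradicts pairwise gluing.

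Applying (1) to $R_D\lambda$ gives $R_CR_D=R_{C\cap D}$. List the contexts as $C_1,\dots,C_k$, put $R_i=R_{C_i}$, and let these commuting idempotents act on functions by pushforward. Let $\hat e_i$ be the pushforward of $e_{C_i}$ under completion with defaults. Then $R_i\hat e_i=\hat e_i$, and compatibility gives $R_i\hat e_j=R_j\hat e_i$. Set
$$\mu=\sum_j\prod_{i<j}(1-R_i)\,\hat e_j .$$
For each $l$, the sum telescopes:
$$R_l\mu=\sum_j\prod_{i<j}(1-R_i)\,R_j\hat e_l=\Big(1-\prod_i(1-R_i)\Big)\hat e_l=\hat e_l .$$
Completion is injective on $S(C_l)$, so $\mu$ is a signed global section.

To bound its norm, fix $\lambda$. For $F\subseteq N(\lambda)$, let $\lambda_F$ equal $\lambda$ on $F$ and the defaults elsewhere. Put
$$\eta_E=\sum_{F\subseteq E}(-1)^{|E\setminus F|}\delta_{\lambda_F},\qquad\text{so that}\qquad\delta_{\lambda_F}=\sum_{E\subseteq F}\eta_E .$$
By (1) and induction, $\prod_{i\in I}R_i$ sends $\lambda$ to $\lambda_F$ with $F=N(\lambda)\cap\bigcap_{i\in I}N(R_i\lambda)$. By inclusion-exclusion, $\prod_{i<j}(1-R_i)\delta_\lambda$ is the sum of the $\eta_E$ for which $E\subseteq N(\lambda)$ lies in no $N(R_i\lambda)$ with $i<j$. Its norm is at most $\sum_E2^{|E|}\le3^n$. For an empirical model, we obtain $\|\mu\|_1\le k3^n\le6^n$. ∎

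### 3.2 The cost is the logarithm of the negativity

**Theorem 4.** If a game yields $e$, then Alfred has at least $\log_6\nu(e)$ information sets. For every scenario,
$$\log_6\nu(\Gamma)\le\mathrm{cost}(\Gamma)\le3\lceil\log_{3/2}\nu(\Gamma)\rceil+1 .$$
In particular, the cost is finite exactly when $\nu(\Gamma)$ is.

*Proof.* Suppose Alfred has $m$ information sets and $e=\Phi(e')$. By Lemmas 2 and 3, $e'$ is an affine combination of models $d_\lambda$ with coefficients of total absolute value at most $6^m$. The map $\Phi$ preserves this combination and sends each $d_\lambda$ into $\mathrm{NC}(\Gamma)$. Thus $\nu(e)\le6^m$.

For the upper bound, let $\nu(\Gamma)$ be finite and $k=\lceil\log_{3/2}\nu(\Gamma)\rceil$. Write each vertex $v$ of $\mathrm{Emp}(\Gamma)$ as
$$v=(1+t_v)v^+-t_vv^-,\qquad v^\pm\in\mathrm{NC}(\Gamma),\qquad1+2t_v=\nu(v),$$
with $v^\pm=v$ if $t_v=0$.

Take a flat scenario with $k$ triples of binary measurements, and one selector measurement whose outcomes are the vertices $v$. A context consists of the selector and two members of each triple. For a model, let $p_v$ be the probability that the selector gives $v$. Let $q_v$ be the probability, in a uniformly random context, that it gives $v$ and that the two outcomes differ in every triple. Since $0\le q_v\le p_v$, the formula
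$$\Phi=\sum_v\big(q_v\,v+(p_v-q_v)\,v^-\big)$$
defines an affine map into $\mathrm{Emp}(\Gamma)$.

Among three bits, at most two pairs differ. A global assignment selecting $v$ therefore has $q_v\le(2/3)^k\le1/(1+t_v)$. Its image
$$q_v(1+t_v)\,v^++\big(1-q_v(1+t_v)\big)v^-$$
is non-contextual. Each $d_\lambda$ is a vertex with $t_v=0$, and is obtained in this way.

Finally, select $v$ and answer each measured pair independently and uniformly from $\{01,10\}$, as in Specker's triangle. This is an empirical model with $q_v=1$, so its image is $v$. Thus the corresponding game subsumes $\Gamma$. ∎

### 3.3 The scenario associated with a pattern system

#### 3.3.1 Definition

A *pattern* on a set $Y$ is a word in $\{0,1,?,*\}^Y$. Its *cubes* are obtained by replacing every $?$ with a bit. We regard each as a subset of $\{0,1\}^Y$, in which the starred coordinates are free.

A *pattern system* $P$ is a list of $r\ge2$ patterns, with no position starred in all of them. Equal cubes from different entries of the list count as distinct. The system is *covering* if its cubes cover $\{0,1\}^Y$, and *independent* if their indicator functions are linearly independent. For pattern $i$, let $F_i$ be the set of unstarred positions, and $t_i$ the partial assignment given by its zeros and ones.

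We use the GHZ test [6]. It has a set $W$ of six binary measurements $w_{j,b}$, with $j\in\{1,2,3\}$ and $b\in\{0,1\}$, and four *triples*
$$\{w_{1,b_1},w_{2,b_2},w_{3,b_3}\},\qquad b_1b_2b_3\in\{000,011,101,110\}.$$
An assignment to the first triple *wins* if its parity is even. An assignment to another triple wins if its parity is odd. All others *lose*. Every measurement lies in two triples, and any two triples share exactly one measurement. This has three consequences.

- **(G1)** Every assignment to $W$ loses on one or three triples.
- **(G2)** Each losing assignment $\ell$ to a triple has an extension $\omega_\ell$ to $W$ that loses nowhere else. If an extension loses on two other triples, flip their common measurement.
- **(G3)** The uniform distributions on the winning assignments are compatible.

The distributions in (G3) are produced by Pauli $X$ and $Y$ measurements on a GHZ state.

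**Definition 5 (The scenario $\Gamma(P)$).** Let $\kappa=\lceil\log_2r\rceil$. Take a set $K$ of *keys* $k_{j,b}$, with $1\le j\le\kappa$ and $b\in\{0,1\}$. Let $K_i$ contain $k_{j,b}$ when the $j$th binary digit of $i-1$ is $b$.

- The measurements are the roots $Y\cup K\cup W$ and one further measurement $z$. All are binary.
- The contexts are $C_{i,D}=F_i\cup K_i\cup D\cup\{z\}$, for each pattern $i$ and triple $D$.
- The bridges of $z$ are the sixteen losing assignments, and the assignments $t_i\cup k$ for each $i$ and each $k\in\{0,1\}^{K_i}$.

This scenario is almost flat. It has $|Y|+2\kappa+7$ measurements, $4r$ contexts and at most $2r^2+16$ bridges of $z$.

Arrange the contexts in rows $i$ and columns $D$. The sets $K_i$ form an antichain, and so do the triples. Hence $z$ is enabled within $C_{i,D}\cap C_{i',D'}$ exactly when
$$\big(i=i'\text{ and }t_i\text{ holds}\big)\quad\text{or}\quad\big(D=D'\text{ and }D\text{ is lost}\big).\tag{2}$$
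This includes the case of a single context.

#### 3.3.2 The cover is good

**Lemma 5.** If $P$ is covering, then $\Gamma(P)$ has a good cover.

*Proof.* A family of strategies that agree on intersections determines one assignment to all roots. Mark row $i$ if $t_i$ holds, and column $D$ if $D$ is lost. Some row is marked because $P$ is covering, and some column is marked by (G1).

By (2), $z$ occurs exactly in the contexts on a marked row or column, and its outcome is constant along each of these. Every marked row meets every marked column, so all the outcomes agree. Together with the roots, this outcome gives the unique gluing. ∎

#### 3.3.3 Signed global sections and linear independence

Let $Q$ be a cube of pattern $i$, and let $e$ be a model. Write $q_e(Q)$ for the probability, in context $C_{i,D}$, that $F_i$ has the outcomes prescribed by $Q$ and that $z=1$. By (2), this does not depend on $D$.

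If $\mu$ is a signed global section of $e$, define $\psi(y)=\mu(y\cup\{(z,1)\})$ for $y\in\{0,1\}^Y$. Then
$$\psi(Q)=q_e(Q)\ \text{ for every cube }Q,\qquad\|\psi\|_1\le\|\mu\|_1.\tag{3}$$

**Lemma 6.** For each cube $Q_0$, there is an empirical model $e^{Q_0}$ for which $q(Q_0)=1$ and $q(Q)=0$ for all other cubes.

*Proof.* Let $Q_0$ belong to pattern $i_0$, and pick $y_0\in Q_0$. Answer on $Y$ according to $y_0$, answer $0$ on the keys, and answer on $W$ as in (G3). When $z$ is enabled, answer $1$ in row $i_0$ and $0$ in the other rows.

The distributions of the roots are compatible. No triple is ever lost, so by (2), $z$ is enabled in an intersection only when both contexts are in the same row. They then give it the same outcome. Thus the family is compatible, and the values of $q$ are as stated. ∎

This model is quantum. It uses one GHZ state, and $z$ is a classical function of which keys were read before it.

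**Theorem 7.** $\nu(\Gamma(P))$ is finite if and only if $P$ is independent.

*Proof.* Suppose $\sum_Qc_Q\mathbf 1_Q=0$ with $c_{Q_0}\ne0$. By (3), every model with a signed global section satisfies $\sum_Qc_Qq_e(Q)=0$. The model $e^{Q_0}$ does not.

Conversely, let $P$ be independent. Since $\nu$ is convex and $\mathrm{Emp}(\Gamma(P))$ is a polytope, it suffices to find a signed global section for each model $e$.

A *row assignment* is an assignment $b$ to some $F_i\cup K_i$. Its domain determines $i$. Call it *active* if it extends $t_i$. For an assignment $w$ to a triple $D$, let $q(b,w)$ be the probability of the outcomes $b$, $w$ and $z=1$ in $C_{i,D}$. We use this only when $b$ is active or $w$ loses.

By (2), each of the following three families of prescribed marginals is compatible. The flat case of Lemma 3 therefore gives:

- a function $\mu_0$ on $\{0,1\}^{Y\cup K\cup W}$ whose marginals are the distributions of the roots in $e$;
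- for each active $b$, a function $\alpha_b$ on $\{0,1\}^W$ with $\alpha_b(w)=q(b,w)$ for all assignments $w$ to triples;
- for each losing $\ell$, a function $\beta_\ell$ on $\{0,1\}^{Y\cup K}$ with $\beta_\ell(b)=q(b,\ell)$ for all row assignments $b$.

The indicator functions of the active row assignments are linearly independent on $\{0,1\}^{Y\cup K}$. Indeed, a relation among them has the form $\sum_Q\mathbf 1_Q(y)f_Q(k)=0$. Independence of $P$ forces every $f_Q$ to vanish, and the values of the $f_Q$ are the coefficients of the relation. There are thus functions $\varphi_b$ on $\{0,1\}^{Y\cup K}$ with $\varphi_b(b)=1$ and $\varphi_b(b')=0$ for active $b'\ne b$. Define
$$\mu_1=\sum_{\ell\text{ losing}}\beta_\ell\otimes\delta_{\omega_\ell}+\sum_{b\text{ active}}\varphi_b\otimes\Big(\alpha_b-\sum_{\ell\text{ losing}}\alpha_b(\ell)\,\delta_{\omega_\ell}\Big).$$

If $\ell$ loses, every bracket has mass zero on $\ell$ by (G2). Thus $\mu_1(b\cup\ell)=\beta_\ell(b)=q(b,\ell)$ for every row assignment $b$.

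If $b$ is active, the terms involving $\omega_\ell$ cancel, because $\beta_\ell(b)=\alpha_b(\ell)$. Thus $\mu_1(b\cup w)=\alpha_b(w)=q(b,w)$ for every $w$.

So $\mu_1$ gives the correct probability of $z=1$ wherever $z$ is enabled. It follows that $\mu_1\otimes\delta_1+(\mu_0-\mu_1)\otimes\delta_0$, with $z$ as the last coordinate, is a signed global section. ∎

### 3.4 The pattern system associated with a reversible circuit

#### 3.4.1 Definition

Consider a circuit of gates $g_0,\dots,g_{L-1}$ on $d$ bits, with $L=2^l\ge4$. Gate $g_c$ has a target position $j_c$. It either does nothing, or flips the target when the other bits satisfy a given partial assignment. Let $\pi=g_{L-1}\circ\dots\circ g_0$.

A *state* is a pair $(x,c)\in\{0,1\}^d\times\mathbb Z_L$. The map $T(x,c)=(g_cx,c+1)$ permutes the states. We encode the clock $c$ with a cyclic Gray code $u_0,\dots,u_{L-1}$ on $\{0,1\}^l$, in which consecutive words differ in one bit. We work with points
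$$(x,u,u',\xi)\in\{0,1\}^d\times\{0,1\}^l\times\{0,1\}^l\times\{0,1\}^3 .$$

The *cell* of the state $(x,c)$ consists of the eight points $(x,u_c,u_c,\xi)$. Its *entry* has $\xi=100$ and its *exit* has $\xi=000$. It has seven *cell cubes*: the three faces $\xi_j=0$, and the four single points at which $\xi$ has weight at least two.

The *wire* of $s=(x,c)$ is a path from the exit of $s$ to the entry of $Ts$. Put $\gamma=(u_c,u_{c+1})$ if $x_{j_c}=0$, and $\gamma=(u_{c+1},u_c)$ otherwise. The path is
$$(x,u_c,u_c,000),\ (x,\gamma,000),\ (g_cx,\gamma,000),\ (g_cx,\gamma,100),\ (g_cx,u_{c+1},u_{c+1},100),$$
with the repeated point removed if $g_cx=x$. Its edges are one-dimensional cubes.

Interior points of wires lie in no cell. An interior point determines $c$ and $x_{j_c}$ through $\gamma$, and it displays the other bits of $x$. Hence the wires are pairwise disjoint.

**Definition 6 (The system $P(\pi,a,b)$).** For $a,b\in\{0,1\}^d$, take

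- all cell cubes;
- the edges of all wires, except for the wire ending at the entry of $(a,0)$;
- the one-point cube $Q_0$ at the entry of $(b,0)$.

Then add one coordinate, fix it to $0$ in all these cubes, and add the pattern with $*$ in the new coordinate and $?$ elsewhere.

The last pattern makes the system covering. Each of its cubes has a point lying in no other cube, so it takes part in no linear relation. We ignore it and the new coordinate below.

The system can be written with $O(dL)$ patterns, in polynomial time. For each $c$, the cell cubes need seven patterns. The strings $x$ split into at most $2d$ subcubes on which both $x_{j_c}$ and the firing of $g_c$ are constant. The wires over each subcube need at most four patterns. Omitting one wire splits one of these subcubes into at most $d$ smaller ones.

#### 3.4.2 Independence

**Lemma 8.** $P(\pi,a,b)$ is independent if and only if $b$ lies in the orbit of $a$ under $\pi$.

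*Proof.* The orbit condition says that $(a,0)$ and $(b,0)$ lie on the same cycle of $T$.

Suppose they do not. A state on the cycle of $(b,0)$ whose wire has $k$ edges contributes $7+k$ cubes and $8+(k-1)$ points. Counting $Q_0$, this cycle has more cubes than points, so its cubes are dependent.

Suppose they do, and let $\sum_Qc_Q\mathbf 1_Q=0$. An interior point of a wire that is present lies in exactly two cubes. The coefficients along the wire of $s$ therefore have a common absolute value $m_s$. Put $m_s=0$ for the omitted wire.

Let $\theta_s$ equal $-2$ at the exit of $s$, $1$ at the three points of its cell where $\xi$ has weight one, and $0$ elsewhere. It sums to zero over every cell cube. Taking its inner product with the relation gives
$$m_{T^{-1}s}=2m_s\qquad\text{for all }s\ne(b,0).$$
On a cycle avoiding $(b,0)$, these equations force all $m_s$ to vanish. On the cycle through $(b,0)$, they make all $m_s$ positive multiples of one another. One of these belongs to the omitted wire, so again all vanish.

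The inner product with $\theta_{(b,0)}$ now gives $c_{Q_0}=0$. In each cell, the points of weight one show that any two of the three face coefficients sum to zero. All three thus vanish, and so do the coefficients of the four single points. ∎

#### 3.4.3 Doubly exponential negativity

Let $d\ge4$ and $\pi(x)=x+1\bmod 2^d$. This needs $d$ gates: for $j=d,\dots,1$, flip $x_j$ if $x_1=\dots=x_{j-1}=1$. Add idle gates until $L$ is the least power of two with $L\ge d$. Put $P_d=P(\pi,0,0)$.

**Theorem 9.** The scenario $\Gamma(P_d)$ has a good cover and finite cost. Every model $e$ within distance $1/22$ of $e^{Q_0}$ satisfies
$$\nu(e)\ge2^{L2^d-2}.$$
In any game that yields such a model, Alfred has at least $2^d$ information sets.

*Proof.* The first sentence follows from Lemmas 5 and 8 and Theorems 7 and 4.

Put $\varepsilon=1/22$, and let $\mu$ be a signed global section of $e$. The function $\psi$ of (3) satisfies $\psi(Q_0)\ge1-\varepsilon$, and $|\psi(Q)|\le\varepsilon$ for every other cube. In each cell,
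$$\delta_{000}+2\delta_{100}=\mathbf 1_{\xi_2=0}+\mathbf 1_{\xi_3=0}-\mathbf 1_{\xi_1=0}-\delta_{110}-\delta_{101}+\delta_{011}.$$
The right side involves six cell cubes, so $|\psi(\text{exit})|\ge2|\psi(\text{entry})|-6\varepsilon$. Along a wire, $|\psi|$ decreases by at most $4\varepsilon$.

The permutation $T$ is a single cycle of length $M=L2^d$. Let $a_k$ be the value of $|\psi|$ at the entry of $T^k(0,0)$. Only the last wire is omitted, so
$$a_{k+1}-10\varepsilon\ge2(a_k-10\varepsilon)\qquad\text{for }0\le k<M-1 .$$
Therefore
$$\|\mu\|_1\ge a_{M-1}\ge2^{M-1}(1-11\varepsilon)=2^{M-2}.$$
By Theorem 4, Alfred needs at least $(M-2)/\log_26\ge2^d$ information sets. ∎

### 3.5 Proof of Theorem 1

*Part 1.* Combine Lemmas 2 and 3 with Theorem 4, using $3\log_{3/2}6<14$.

*Part 2.* Take $Y=\varnothing$ and two empty patterns, with cubes $Q_1$ and $Q_2$. The scenario has the six GHZ measurements, two keys, and $z$. The measurement $z$ is enabled by any outcome of either key, or by a lost triple. The cover is good by Lemma 5.

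By (3), every model with a signed global section has $q(Q_1)=q(Q_2)$. For $e^{Q_1}$, these values are $1$ and $0$. By Theorem 4, no game yields any model at distance less than $1/2$ from $e^{Q_1}$.

*Part 3.* Let $A$ be the 0/1 matrix with columns $d_\lambda$, and let $\rho\le2^n$ be its rank. If $A\mu=e$ has a solution, it has one supported on the columns of an invertible $\rho\times\rho$ submatrix. That submatrix has a non-zero integer determinant, and the entries of $e$ lie in $[0,1]$. Cramer's rule and Hadamard's inequality give $\|\mu\|_1\le\rho^{\rho/2+1}$. By Theorem 4, a finite cost is thus $O(n2^n)$.

The system $P_d$ has $O(d^2)$ patterns, so $\Gamma(P_d)$ has $d+O(\log d)$ measurements, $O(d^2)$ contexts and $O(d^4)$ bridges. Choose $d=n-O(\log n)$ so that it has at most $n$ measurements. To reach exactly $n$, append $?$ positions to all patterns. This makes disjoint copies of the system and preserves covering and independence. The estimate of Theorem 9 applies within any one copy.

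*Part 4, membership.* Let $B$ be the matrix of the homogeneous compatibility equations. The uniform mixture of the $d_\lambda$ is positive in every coordinate, so $\mathrm{Emp}(\Gamma)$ spans $\ker B$. The cost is therefore finite exactly when $\operatorname{rank}A=\dim\ker B$.

Both matrices have at most exponential size, and their entries are computable in polynomial time. The rank of an integer matrix is computable in uniform NC [7], and hence in polylogarithmic space [8]. The test thus takes polynomial space.

*Part 4, hardness.* By Lemmas 5 and 8 and Theorems 4 and 7, it suffices to show that the orbit problem for our circuits is PSPACE-hard. We recall the argument, which uses the tree traversal of Lange, McKenzie and Tapp [9].

Take a deterministic polynomial-space machine with a unique accepting configuration, which has no successor. Forget the directions in its configuration graph. We may assume that neither the initial nor the accepting configuration is isolated. The component of the accepting configuration is a tree, and it contains the initial configuration exactly when the machine accepts.

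Order the neighbors of each vertex cyclically. Send an oriented edge $(u,v)$ to $(v,u')$, where $u'$ follows $u$ among the neighbors of $v$. This permutation $f$ preserves components and is a single cycle on the oriented edges of a tree. Extend it by the identity to strings that encode no edge.

Both $f$ and $f^{-1}$ are computable in polynomial time. Bennett's construction [10] then gives, in polynomial time, a circuit of NOT, controlled-NOT and Toffoli gates sending $(x,0)$ to $(f(x),0)$. Pad it with idle gates. Let $a$ and $b$ encode edges leaving the initial and the accepting configuration, with all auxiliary bits zero. Then $b$ is in the orbit of $a$ exactly when the machine accepts. ∎

## 4 Discussion

### 4.1 Good covers

A good cover is not sufficient for subsumption, and it is not necessary either. Example 7.2 of [1] has binary roots $x,y$, a binary measurement $z$ enabled by $x=0$ or by $y=0$, and contexts $\{x,z\}$ and $\{y,z\}$. Its cover is not good. However, its only contextual vertices are $d_{010}+d_{101}-d_{110}$ and $d_{011}+d_{100}-d_{110}$, so its cost is finite.

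Theorem 4 gives the exact condition: every empirical model must have a signed global section. By Theorem 1, no condition testable in the polynomial hierarchy is equivalent to it, unless that hierarchy equals PSPACE.

### 4.2 The pure strategy presheaf

Each $\Gamma(P)$ can be drawn as an alternating game with multiple bridges, as is done for the OR gate in [3]. Bob first chooses the roots of a context. Each bridge of $z$ leads to a further node of Bob, and the children of these nodes form the information set $z$. The natural cover of this game is the cover of $\Gamma(P)$.

The obstruction therefore lies in the empirical models. Our results leave room for an equivalence of graph structures, or for a new definition of the models of a game. They exclude an extension to all good covers that keeps the pure strategy presheaf and preserves both polytopes.

### 4.3 Two bridges suffice

Let $b_1,\dots,b_N$ be the bridges of $z$. Add one-outcome measurements $z_1,\dots,z_N$ to every context. Enable $z_j$ by $b_j$ or, for $j>1$, by the outcome of $z_{j-1}$. Enable $z$ only by the outcome of $z_N$.

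On contexts, on their intersections and on the whole measurement set, the new events are determined by the roots, and $z$ is enabled as before. Both polytopes and the goodness of the cover are unchanged. Infinite cost, PSPACE-hardness and finite costs of at least $2^{n^{\Omega(1)}}$ thus all occur in acyclic scenarios with good covers and at most two bridges per measurement. With one bridge, the cost is $O(n)$.

### 4.4 Affine maps and simulations

The simulations of [11] act affinely on empirical models and preserve non-contextuality. Our lower bounds apply to any procedure with these two properties. They also hold if $\mathcal G^\flat$ is replaced by any scenario with pairwise gluing. In particular, they hold if games with unique bridges are given the presheaf of [1].

The upper bounds are correspondingly weaker. We do not claim that the map in Theorem 4 is a physical procedure, and its selector may have very many outcomes.

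## 5 Related work

The closest works are [1] and [3]. Failures of deterministic gluing appear in [1], and in the causally-induced contextuality of Gogioso and Pinzani [12]. In our examples, deterministic gluing over the cover holds, and signed gluing fails or becomes expensive. A note added to [1] announces that suitably causally secured covers are good. Our results concern goodness itself and do not contradict that announcement.

Signed global sections exist for all flat scenarios [2]; see also Al-Safi and Short [13]. Degorre et al. [5] used the logarithm of their norm to bound communication from below, and the first half of Theorem 4 follows that idea. Blass and Gurevich [14] study signed extensions for general families of distributions.

Our use of the GHZ test forces two outcomes to agree classically but not quantumly. It is reminiscent of the configuration of Kochen and Specker [15] whose rays are not separated by classical valuations. Ill-conditioned 0/1 matrices are well known [16]. Here they must also consist of subcubes and have a description of size polylogarithmic in their order.

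De Visme and Winskel [17] unfold disjunctive causes in event structures. Abramsky, Barbosa, Constantin and Karvonen [18] flatten adaptive protocols that an experimenter runs on a flat resource. Our bounds concern enabling conditions that belong to the scenario and determine its compatibility equations.

## 6 Conclusion and future work

With their pure strategy presheaf, spacetime games subsume exactly those finite scenarios whose empirical models all have signed global sections. Pairwise gluing guarantees this at linear cost. Without it, the largest finite cost for $n$ binary measurements is $2^{n\pm O(\log n)}$, and a single measurement with several bridges attains this over a good cover.

Two questions remain. One is to close the polynomial gap in this estimate. The other is to determine when the affine map can be replaced by an operational simulation.
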